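# Positive Definiteness and Admissibility of Potential Function Decision Rules

Claude

*Autonomous unpublished manuscript*

**Abstract** – A decision rule is admissible at sample size $n$ if no other rule has at most its error probability for every parent distribution and a smaller one for some. We study two-class potential function (kernel) rules, with independent samples that have a density and a potential fixed in advance. If the potential is positive definite, the rule with suitable tie breaking is admissible for every $n$. If the potential is symmetric, meets a mild continuity condition and is not positive definite, the rule is inadmissible for all large $n$. There is then a rule that is never worse, and whose error tends to 0 on a distribution where the error of the potential function rule tends to 1. This applies to the moving window and Epanechnikov rules. For smooth positive potentials with a strict nondegenerate peak in $\mathbb R^d$, $d\ge2$, admissibility for all $n$ also forces symmetry, up to a factor that does not affect decisions. For radial nonincreasing windows that are not positive definite, with width $h$, $nh^d\to\infty$ and $nh^{d+2}$ bounded, a rule that is never worse removes a positive fraction of the excess error under Lipschitz, density and margin conditions.

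## 1. INTRODUCTION

The potential function (pf) rule$^{(1,2)}$, now usually called the kernel rule, lets every labelled sample vote at the test point with a weight given by a function $K$. Large sample theory says little about the choice of $K$. The moving window, the Epanechnikov potential and the exponential (Gaussian) potential are all universally consistent when their width shrinks at a suitable rate.$^{(2)}$

Srihari, Snabb and White$^{(3)}$ asked for comparisons of nonparametric rules that hold for finite samples and arbitrary parent distributions. They studied when a given sample makes the nearest-neighbor (n-n) and pf decision surfaces identical, and concluded that this is not to be expected of random samples. For random samples, the corresponding question is whether one rule is at least as good as another for every parent distribution. We ask it with the competitor unrestricted: for which $K$ can the pf rule be uniformly improved by any rule whatever?

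Here we show that positive definiteness, or Mercer's condition, decides the question in two settings.

- For symmetric potentials with a mild continuity property, it is necessary and sufficient for some pf rule to be admissible at every sample size (Theorems 1 and 2). When it fails, a uniform improvement can lower the error probability by an amount approaching 1.
- For smooth positive potentials with a strict nondegenerate peak, in dimension at least two, symmetry need not be assumed. The condition is then that $c(x)K(x,y)$ be positive definite for some positive $c$ (Theorem 3). In particular, an exponential potential whose width is a prescribed smooth nonconstant function of position gives an inadmissible rule for large samples.

Theorem 4 shows that, for shrinking windows in a range that includes the minimax width for Lipschitz problems, the improvement can have the same order as the excess error.

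The closest earlier results concern quadratic loss. Cohen$^{(4)}$ showed that an admissible linear estimate of a normal mean has a symmetric nonnegative definite matrix. Cline$^{(5)}$ showed that, among kernel density estimates under mean integrated squared error, the admissible kernels are those with Fourier transform between 0 and 1. These results do not transfer to error probability, which depends only on the sign of the potential. In classification, Cover and Hart$^{(6)}$ proved the n-n rule admissible within the family of $k$-nearest-neighbor rules. Bleakley and Ramdas$^{(7)}$ use positive definite kernels to beat chance with one sample from each class. We know of no earlier characterization of the pf rules that are admissible among all rules.

## 2. THE DECISION RULES

*Error probability and admissibility*

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent with a common distribution on $\mathbb R^d\times\{-1,1\}$. A *parent distribution* is any such distribution for which the law $\mu$ of $X$ has a density. Write $m(x)=E[Y\mid X=x]$, and let $Z$ be the sequence of $n$ training pairs.

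A *rule* is a measurable function $\delta(x,Z)\in[-1,1]$. It decides $+1$ with probability $(1+\delta)/2$, so its error probability is

$$P_e[\delta]=\tfrac12\big(1-E[Y\delta(X,Z)]\big).$$

A rule $\delta'$ is *as good as* $\delta$ if $P_e[\delta']\le P_e[\delta]$ for every parent distribution. The rule $\delta$ is *inadmissible* if some rule is as good as $\delta$ and strictly better for some parent distribution. Otherwise it is *admissible*.

*Potential functions*

A *potential* is a locally bounded measurable function $K(x,y)$ on $\mathbb R^d\times\mathbb R^d$ that is continuous at almost every $(x,y)$, and also at $(x,x)$ for almost every $x$. Put

$$V(x)=\sum_{j=1}^nY_jK(x,X_j).$$

A *pf rule* is any rule equal to $\operatorname{sgn}V(x)$ wherever $V(x)\ne0$. The pf rules of one potential differ only in how they break ties. They are unchanged when $K$ is multiplied by a positive function of $x$.

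We call $K$ *positive definite* if it is symmetric and $\iint K(x,y)\phi(x)\phi(y)\,dx\,dy\ge0$ for every bounded measurable $\phi$ of compact support.

## 3. ADMISSIBILITY CONDITIONS

*Positivity condition*

Sufficiency follows from the classical idea that a locally best procedure is admissible.

**Theorem 1.** Let $K$ be positive definite and $n\ge1$. Let $\delta$ be the pf rule that breaks ties by the sign of $V_0(x)=\sum_jY_je^{-|x-X_j|^2}$. Every rule as good as $\delta$ equals $\delta$ almost everywhere. In particular, $\delta$ is admissible.

*Proof.* Let $\delta'$ be as good as $\delta$ and put $D=\delta'-\delta$. Take $\mu$ uniform on a ball, and let $E_0$ denote expectation when $m=0$. For bounded $\phi$ and small $|\varepsilon|$, the choice $m=\varepsilon\phi$ gives

$$0\le E[YD]=E_0\Big[\varepsilon\phi(X)\,D\prod_j\big(1+\varepsilon Y_j\phi(X_j)\big)\Big].$$

The coefficient of $\varepsilon$ must vanish, so that of $\varepsilon^2$ is nonnegative:

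$$E_0\Big[D\sum_jY_j\phi(X)\phi(X_j)\Big]\ge0.\tag{1}$$

The spectral theorem gives $K(x,y)=\sum_l\lambda_l\phi_l(x)\phi_l(y)$ in $L^2(\mu\times\mu)$, with $\lambda_l>0$. Each $\phi_l$ is bounded because $K$ is bounded on the ball. Summing (1) with weights $\lambda_l$ yields $E_0[DV]\ge0$. But $DV\le0$ pointwise, so $D=0$ almost everywhere on $\{V\ne0\}$.

It follows that $DV_0\le0$ almost everywhere. The exponential potential is positive definite, so $E_0[DV_0]\ge0$ as before. For fixed labels, $V_0$ is a nonzero analytic function of the points and vanishes only on a null set. Hence $D=0$ almost everywhere. The ball was arbitrary. Q.E.D.

For example, when $n\ge3$ the n-n rule differs from the exponential pf rule on a set of positive measure. It therefore has strictly larger error for some parent distribution.

*Relabelling moves*

Let $U_1,\dots,U_r$ be disjoint balls, called *cells*, and put $p_i^y=P(X\in U_i,\,Y=y)$. A *table* $A=(A_i^y)$ records how many points have each cell and each label. Write $p^A=\prod_{i,y}(p_i^y)^{A_i^y}$. The *label sums* of $A$ are the numbers $A_i^+-A_i^-$. Let $e_i^y$ be the table of one point in $U_i$ with label $y$.

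An *arrangement* of a table $B$ of total $n$ is a sequence of $n$ cell-label pairs with these frequencies. The number of arrangements is the multinomial coefficient $\binom nB$, and $Z$ realizes each with probability $p^B$.

Suppose that $\delta(x,Z)=y$ for all $x\in U_i$ and all $Z$ with table $B$. We then call the passage from $A=B+e_i^{-y}$ to $A'=B+e_i^y$ a *move* of $\delta$, and we call $(i,B)$ its *site*. A move changes one of $n+1$ labels so that it agrees with the decision made from the other $n$ points.

**Lemma 1.** Take a finite list of moves $A\to A'$ of $\delta$ in which each site $(i,B)$ occurs at most $\binom nB$ times. For each site, select as many arrangements of $B$ as the site has occurrences. Let $\delta'$ reverse $\delta$ when $x\in U_i$ and $Z$ realizes a selected arrangement, and agree with $\delta$ otherwise. Then

$$P_e[\delta]-P_e[\delta']=\sum_{\text{moves}}\big(p^A-p^{A'}\big).\tag{2}$$

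*Proof.* On each of the disjoint events where the decision is reversed, $\delta$ errs with probability $p_i^{-y}p^B=p^A$ and $\delta'$ errs with probability $p_i^yp^B=p^{A'}$. Q.E.D.

The sum (2) telescopes along consecutive moves.

As an example, consider the moving window, for which $K=1$ if $|x-y|\le h$ and $K=0$ otherwise. Take three small cells with collinear centers $2h/3$ apart, and put four points in each. Let the label sums change as follows:

$$(4,-4,4)\to(2,-4,4)\to(2,-4,2)\to(2,-2,2).$$

At the relabelled point, the other eleven points create the potentials $-1$, $-1$ and $+1$ respectively. These three steps and their negatives are therefore moves. With $\alpha=p_1^+p_2^-p_3^+$ and $\beta=p_1^-p_2^+p_3^-$, the gain (2) is

$$\alpha^4-\alpha^3\beta+\beta^4-\alpha\beta^3=(\alpha-\beta)(\alpha^3-\beta^3),$$

which is never negative and is positive when $\alpha\neq\beta$. Further points can be placed in a distant fourth cell. Thus the moving window rule is inadmissible for every $n\ge11$, every $h$ and every $d$.

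*Symmetric potentials*

**Lemma 2.** Let $K$ be a symmetric potential that is not positive definite. There are cells $U_1,\dots,U_r$, nonzero integers $v_1,\dots,v_r$ with $\sum v_i\ne0$, and $\gamma>0$ with the following property. Put $L=\sum|v_i|$ and $\sigma_i=\operatorname{sgn}v_i$. Let $\tau>0$ and $\epsilon=\pm1$. If at most $2L\tau$ labelled points lie in the cells and their vector $s$ of label sums satisfies $\|s-\epsilon\tau v\|_1\le\gamma\tau$, then their potential satisfies

$$-\epsilon\sigma_iV(x)\ge\gamma\tau\qquad\text{for all }i\text{ and }x\in U_i.\tag{3}$$

*Proof.* Choose $\phi$ with $\int|\phi|=1$ and $I=\iint K\phi\phi<0$. Draw $u_1,\dots,u_r$ independently with density $|\phi|$, and let $G=(K(u_i,u_j))$. The quadratic form of $G$ at the vector $(\operatorname{sgn}\phi(u_i))$ has expectation $r(r-1)I+O(r)$, which is negative for large $r$. So we can fix distinct $u_i$ such that $K$ is continuous at every $(u_i,u_j)$ and $G$ has a negative eigenvalue.

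Take an eigenvector $v$ for this eigenvalue and discard the points where it vanishes. Then $v_i(Gv)_i<0$ for all $i$. These inequalities survive small perturbations and rescaling, so we may assume that $v$ is integral and $\sum v_i\ne0$.

Put $g=\min_i|(Gv)_i|$. Choose cells about the $u_i$ such that $|K-G_{ij}|\le g/(8L)$ on $U_i\times U_j$. Choose $\gamma\le g/2$ with $\gamma\max|G_{ij}|\le g/4$. For $x\in U_i$, the potential $V(x)$ is within $g\tau/4$ of $(Gs)_i$, which is within $g\tau/4$ of $\epsilon\tau(Gv)_i$. Q.E.D.

**Theorem 2.** Let $K$ be a symmetric potential that is not positive definite. For all large $n$, every pf rule $\delta_n$ is inadmissible. More precisely, there are rules $\delta_n'$ as good as $\delta_n$, and a fixed parent distribution, for which

$$P_e[\delta_n]\to1\qquad\text{and}\qquad P_e[\delta_n']\to0.$$

*Proof.* Use the notation of Lemma 2, and put $\tau=\lfloor n/L-n^{2/3}\rfloor$. Call a table $A$ of total $n+1$ *typical* if each cell $U_i$ holds $N_i\ge\tau|v_i|+2$ points, all labelled $\sigma_i$. For $0\le t\le\tau$, obtain $A(t)$ from $A$ by reversing $t|v_i|$ labels in every cell $U_i$. Then $p^{A(t)}=\pi\alpha^{\tau-t}\beta^t$, where $\pi\ge0$ does not depend on $t$ and

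$$\alpha=\prod_i(p_i^{\sigma_i})^{|v_i|},\qquad\beta=\prod_i(p_i^{-\sigma_i})^{|v_i|}.\tag{4}$$

For each typical $A$ and each $i$, choose two sequences of $L$ single reversals. The first leads from $A(0)$ to $A(1)$ and begins in $U_i$. The second leads from $A(\tau)$ to $A(\tau-1)$. Since $n+1-\tau L=o(n)$, the label sums are $\tau v+o(n)$ along the first sequence and $-\tau v+o(n)$ along the second, uniformly in $A$. By (3), all these reversals are moves of $\delta_n$ for large $n$. Together the two sequences contribute

$$\pi(\alpha-\beta)(\alpha^{\tau-1}-\beta^{\tau-1})\ge0\tag{5}$$

to (2). Put $C_A=(n+1)!/\prod_jN_j!$, and enter the two sequences in the list $C_AN_i/(n+1)$ times. This is the number of arrangements of $A-e_i^{\sigma_i}$.

We check the hypothesis of Lemma 1. A site determines the numbers $N_j$, and hence $A$. The site $(i,A-e_i^{\sigma_i})$ occurs only as a first move, and it occurs exactly as often as is allowed. Any other site $(j,B)$ occurs at most once in each pair of sequences, hence at most $C_A$ times in all. Some cell of such a $B$ contains both labels and at least $\tau$ points, so for large $n$

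$$\binom nB\ge\frac{C_AN_j}{n+1}\,\tau\ge\frac{C_A\tau^2}{n+1}\ge C_A.$$

Lemma 1 and (5) now give a rule $\delta_n'$ as good as $\delta_n$.

Finally, let $X$ fall in $U_i$ with probability $|v_i|/L$, uniformly within the cell, and let $Y=\sigma_i$ there. By Chebyshev's inequality, the training points and the test point together have a typical table with probability tending to 1. Whenever they do, $\delta_n$ is wrong and $\delta_n'$ reverses it. Q.E.D.

Theorems 1 and 2 settle every symmetric potential. With $t=|x-y|/h$, they give the following.

(a) The potentials $(1-t^2)_+^a$, $a>0$, have Fourier transforms proportional to $|\xi|^{-a-d/2}J_{a+d/2}(h|\xi|)$, which change sign. The Epanechnikov, biweight and triweight rules are therefore inadmissible for large $n$ in every dimension.

(b) The potential $\exp(-t^a)$, $a>0$, is positive definite exactly when $a\le2$.$^{(8)}$ Only then does it have an admissible pf rule for every $n$.

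(c) The potential $(1-t)_+^a$ is positive definite exactly when $d\le2a-1$.$^{(9)}$ The triangular rule, with ties broken as in Theorem 1, is thus admissible on the line. It is inadmissible for large $n$ in the plane.

*Stability condition*

A potential whose width varies with position is not symmetric, and the inequalities $v_i(Gv)_i<0$ may have no solution. Longer sequences of moves are then needed.

Let $K$ be continuous with $K(x,x)>0$. For distinct points $u_1,\dots,u_r$, put $G=(K(u_i,u_j))$ and define projections of $\mathbb R^r$ by

$$P_is=s-\frac{(Gs)_i}{G_{ii}}\,e_i,$$

where $e_i$ is the $i$th coordinate vector. This is the Gauss–Seidel step: it changes the charge at $u_i$ so as to cancel the potential there. Call $K$ *stable* if, for every finite set of points, no product of the $P_i$ has an eigenvalue of modulus greater than 1.

**Lemma 3.** If $K$ is continuous, positive on the diagonal and not stable, then for all large $n$ every pf rule is inadmissible.

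*Proof.* Fix points at which stability fails. Call a step from $s$ to $s+te_i$ an *ascent* if $t(Gs)_i>0$. Since $G_{ii}>0$, the $i$th coordinate of $Gs$ keeps its sign and grows in modulus along an ascent. Write $s\Rightarrow s'$ if finitely many ascents, possibly none, lead from $s$ to $s'$. We first find $v\ne0$ and $\Lambda>1$ with

$$\Lambda v\Rightarrow v.\tag{6}$$

In a product that violates stability, replace each $P_i$ by $Q_i=I+\theta(P_i-I)$, with $\theta<1$ close to 1. The new product $M$ still has an eigenvalue $\lambda$ with $|\lambda|>1$. Since $(GQ_is)_i=(1-\theta)(Gs)_i$, we have $Q_is\Rightarrow s$ for every $s$. This gives a chain

$$\cdots\Rightarrow M^2s\Rightarrow Ms\Rightarrow s.$$

Take for $s$ the nonzero real part of an eigenvector for $\lambda$. Then $s_\nu=|\lambda|^{-\nu}M^\nu s$ tends to $s$ along some sequence $\nu\to\infty$.

Let $H$ be the span of the directions $e_i$ in which this chain has an ascent. Choose $\nu_0$ so that all these directions occur between $M^{\nu_0}s$ and $s$. We have $M^\nu s-s\in H$ for all $\nu$. Dividing by $|\lambda|^\nu$ and passing to the limit shows that $s\in H$, and so every $s_\nu\in H$. Small changes of the step lengths preserve ascents, so $M^{\nu_0}s\Rightarrow s'$ for every $s'\in H$ near $s$. Hence $|\lambda|^\nu s_\nu\Rightarrow s_\nu$ for some $\nu>\nu_0$. This proves (6).

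The vector $(1-\Lambda)v$ is the sum of the steps in (6). By a small perturbation we may make $\Lambda$, the step lengths and hence $v$ rational. Now multiply the chain by a large integer so that its vertices have even coordinates and $|(Gs)_i|>\max_{j,l}|G_{jl}|$ throughout every step in direction $i$.

Choose even numbers $N_i$ exceeding all values of $|s_i|$ on the chain. For large $n$, increase $N_1$ by an even amount so that $\sum N_i$ is $n$ or $n+1$. Let $A(s)$ have $(N_i\pm s_i)/2$ points labelled $\pm1$ in cell $i$. If $\sum N_i=n$, add one point labelled $+1$ to cell 1.

Divide the chain into steps $s\to s+2ye_i$, with $y=\pm1$. Each step reverses one label. The other $n$ points have label sums $s+ye_i$ or $s+ye_i+e_1$. If they lie exactly at the $u_j$, their potential at $u_i$ has sign $y$. By continuity, the steps are moves when the cells are sufficiently small balls about the $u_j$. The same holds for the negative of the chain.

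The number of moves does not depend on $n$, while $\binom nB\ge n$ at each site because cell 1 contains both labels. So Lemma 1 applies for large $n$. When all $p_i^y$ are positive, the gain is

$$p^{A(\Lambda v)}+p^{A(-\Lambda v)}-p^{A(v)}-p^{A(-v)}=2p^{A(0)}(\cosh\Lambda\ell-\cosh\ell),$$

where $\ell=\frac12\sum_iv_i\log(p_i^+/p_i^-)$. This is nonnegative, and it is positive when $\ell\ne0$. By continuity the gain is also nonnegative when some $p_i^y$ vanish. Q.E.D.

*Necessary and sufficient conditions*

Call $K$ *regular* if it is positive and of class $C^2$, and if for every $x$ the function

$$\rho(x,y)=\frac{K(x,y)K(y,x)}{K(x,x)K(y,y)}$$

is less than 1 for $y\ne x$ and has a negative definite Hessian in $y$ at $y=x$. This is the strict nondegenerate peak mentioned in the Introduction.

**Lemma 4.** If $d\ge2$ and $K$ is regular and stable, then $c(x)K(x,y)$ is symmetric for some positive continuous $c$.

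The proof is in the Appendix. The statement was suggested by Kakutani's characterization of Euclidean space through contractive projections,$^{(10)}$ although the proof does not use that theorem.

**Theorem 3.** Let $d\ge2$ and let $K$ be regular. The following are equivalent.

(i) For every $n$, some pf rule is admissible.

(ii) For infinitely many $n$, some pf rule is admissible.

(iii) $c(x)K(x,y)$ is positive definite for some positive continuous $c$.

*Proof.* The potentials $K$ and $cK$ have the same pf rules, so (iii) implies (i) by Theorem 1. Clearly (i) implies (ii). Under (ii), $K$ is stable by Lemma 3, some $cK$ is symmetric by Lemma 4, and this potential is positive definite by Theorem 2. Q.E.D.

**Corollary.** Let $d\ge2$, and let $g$ and $h$ be positive $C^2$ functions fixed in advance. Let $K(x,y)$ be either

$$g(y)\,e^{-|x-y|^2/h(y)^2}\qquad\text{or}\qquad g(y)\,e^{-|x-y|^2/h(x)^2}.$$

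If $h$ is constant, some pf rule is admissible for every $n$. Otherwise all pf rules are inadmissible for large $n$.

*Proof.* Both potentials are regular. Symmetry of $cK$ requires

$$\big(h(y)^{-2}-h(x)^{-2}\big)|x-y|^2=\chi(y)-\chi(x)$$

for some function $\chi$. Then $\chi$ has derivative zero everywhere, so $h$ is constant. Conversely, for constant $h$ the potential $g(x)K(x,y)$ is positive definite. Q.E.D.

## 4. AMOUNT OF IMPROVEMENT

Theorem 2 exhibits a large improvement on a special distribution. We next consider ordinary distributions and a width that shrinks with $n$.

Let $\kappa:[0,\infty)\to[0,1]$ be nonincreasing and continuous at 0, with $\kappa(0)=1$ and $\kappa(t)=0$ for $t>1$. Let $\delta_n$ be a pf rule for $\kappa(|x-y|/h)$, where $h=h_n$. Put $k=nh^d$.

**Theorem 4.** Suppose that $\kappa(|x-y|)$ is not positive definite on $\mathbb R^d$, that $k\to\infty$, and that $kh^2$ is bounded. There are rules $\delta_n'$ as good as $\delta_n$ with the following property. If, on some open ball, the density of $\mu$ lies between two positive constants and $m$ is Lipschitz and takes both signs, then

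$$\liminf_{n\to\infty}\;k\,\big(P_e[\delta_n]-P_e[\delta_n']\big)>0.$$

The proof is in the Appendix. The rules $\delta_n'$ are randomized and do not depend on the parent distribution.

To compare this gain with the excess error, assume in addition that:

- $m$ is Lipschitz on the support of $\mu$;
- balls of radius $t\le1$ centered in the support have mass at least $ct^d$;
- $\mu\{|m|\le t\}\le Ct$ for all $t>0$.

When $|m(x)|$ exceeds a suitable multiple of $h$, Bernstein's inequality bounds the probability of $m(x)V(x)\le0$ by $\exp(-c'km(x)^2)$. The excess of $P_e[\delta_n]$ over the Bayes error is therefore at most

$$O(h^2)+E\big[|m(X)|e^{-c'km(X)^2}\big]=O(1/k).$$

So $\delta_n'$ removes a fraction of the excess error that stays bounded away from zero. The fraction depends on the distribution. The permitted widths include $h=n^{-1/(d+2)}$, which gives the minimax rate $n^{-2/(d+2)}$ for such problems.$^{(11)}$

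## 5. RESULTS AND DISCUSSION

Positive definiteness entered the theory of potential functions as a means of representing $K$ by an inner product.$^{(1)}$ The results above show that it is also a statistical requirement. A symmetric potential has an admissible pf rule at every sample size exactly when it is positive definite. For regular potentials in two or more dimensions, the same requirement forces symmetry as well, up to a factor that leaves the decisions unchanged. The criterion involves $K$ alone and needs no knowledge of the parent distribution.

The improved rules are existence constructions. We do not claim that replacing a window by a positive definite potential lowers the error for every distribution. The sample size at which inadmissibility begins depends on $K$; for the moving window it is at most 11. We have not treated widths chosen from the data or sampling with fixed class sizes. For asymmetric potentials on the line, the characterization remains open.

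## APPENDIX

### Proof of Lemma 4

*Step 1: a determinant inequality.* A *block* is a single point or an ordered pair of distinct points. For blocks $\mathbf x,\mathbf y$ of the same size, put $\Delta(\mathbf x,\mathbf y)=\det(K(x_i,y_j))$. Regularity gives $\Delta(\mathbf x,\mathbf x)>0$. We claim that every cycle $\mathbf x_0,\dots,\mathbf x_N=\mathbf x_0$ of blocks of one size $q$ satisfies

$$\prod_{j=0}^{N-1}\frac{|\Delta(\mathbf x_j,\mathbf x_{j+1})|}{\Delta(\mathbf x_j,\mathbf x_j)}\le1.\tag{7}$$

Let $u_1,\dots,u_r$ be the distinct points involved. Let $G_j$ consist of the rows of $G$ belonging to $\mathbf x_j$, and let $E_j$ consist of the corresponding coordinate vectors. Put $W_j=\ker G_j$, and let $\Pi_j$ be the projection onto $W_j$ along the span of $E_j$.

For a single point $u_i$, this projection is $P_i$. For a pair $(u_i,u_l)$, it is the limit of the powers of $P_iP_l$. Indeed, $P_iP_l$ fixes $W_j$ pointwise and acts on the span of $e_i,e_l$ with eigenvalues $0$ and $\rho(u_i,u_l)\in(0,1)$. By stability and continuity of eigenvalues, $\Pi_N\cdots\Pi_1$ has no eigenvalue of modulus greater than 1. Its restriction to $W_0$ therefore has determinant of modulus at most 1.

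Define a volume form $\omega_j$ on $W_j$ by

$$\det(E,w)=\det(G_jE)\,\omega_j(w),$$

where $w$ consists of $r-q$ vectors of $W_j$ and $E$ of any $q$ vectors of $\mathbb R^r$. Since $\det(E_{j+1},\Pi_{j+1}w)=\det(E_{j+1},w)$, we have

$$\Delta(\mathbf x_{j+1},\mathbf x_{j+1})\,\omega_{j+1}(\Pi_{j+1}w)=\Delta(\mathbf x_j,\mathbf x_{j+1})\,\omega_j(w).$$

Going around the cycle proves (7).

Now apply (7) to finer and finer subdivisions of a closed piecewise smooth path of blocks. Taking logarithms gives $\oint\Theta\le0$, where

$$\Theta=d_{\mathbf y}\log\Delta(\mathbf x,\mathbf y)\big|_{\mathbf y=\mathbf x}.$$

Reversing the path gives the opposite inequality. Hence the $C^1$ form $\Theta$ is exact.

*Step 2: single points.* For blocks of size one, write $\Theta=d\log f$, with $f$ positive and of class $C^2$. Put

$$F(x,y)=\frac{f(x)K(x,y)}{K(x,x)f(y)}.$$

It suffices to show that $F$ is symmetric, for then $c(x)=f(x)^2/K(x,x)$ has the required property.

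On the diagonal $F=1$ and $d_yF=0$, and consequently $d_xF=0$. Differentiating these last two identities along the diagonal shows that $F(x,\cdot)$ and $F(\cdot,x)$ have the same Hessian at $x$. Their product is $\rho(x,\cdot)$, so this Hessian is negative definite. The left side of (7) is unchanged when $K$ is replaced by $F$, so the form $\Theta$ built from $F$ is also exact.

*Step 3: pairs.* For the block $(x,y)$, write $a=F(x,y)$ and $b=F(y,x)$. The form built from $F$ is

$$\Theta=-\frac{b\,d_ya+a\,d_xb}{1-ab}.\tag{8}$$

Holding $x$ fixed and taking the exterior derivative gives

$$d_ya\wedge d_yb=0.\tag{9}$$

*Step 4: symmetry near the diagonal.* Fix $x_0$. Choose a ball about $x_0$ on which $F(z,\cdot)$ and $F(\cdot,z)$ have negative definite Hessians for every $z$ in the ball. Within the ball, both functions have negative derivative along rays leaving $z$.

For $z$ near $x_0$ and $t<1$ near 1, let $\Sigma(z,t)$ be the set in the ball where $F(z,\cdot)=t$. It meets each ray from $z$ exactly once, transversally. Since $d\ge2$, it is a connected hypersurface. By (9), $F(\cdot,z)$ is constant on it. Together with monotonicity along rays, this gives

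$$\operatorname{sgn}\big(F(z,x)-F(z,y)\big)=\operatorname{sgn}\big(F(x,z)-F(y,z)\big)\tag{10}$$

for all $x,y,z$ near $x_0$.

Take distinct $x,y$ still nearer to $x_0$, and put $t=F(x,y)$ and $t'=F(y,x)$. On $\Sigma(x,t)$, the function $F(\cdot,y)$ equals 1 at $y$. It is less than $t$ at the point of $\Sigma(x,t)$ that lies beyond $x$ on the ray from $y$ through $x$. By connectedness, some $z$ near $x_0$ satisfies $F(x,z)=F(z,y)=t$.

Applying (10) with center $x$ gives $F(z,x)=t'$, and with center $y$ gives $F(y,z)=t'$. With center $z$, it now reads $\operatorname{sgn}(t'-t)=\operatorname{sgn}(t-t')$. Hence $t=t'$.

*Step 5: symmetry everywhere.* Parametrize any segment by $x(s)$, $0\le s\le1$, and restrict (8) to the blocks $(x(s),x(t))$ with $s<t$. Put $\psi=\log(a/b)$ and $w=ab/(1-ab)>0$. Then

$$2\Theta-d\log(1-ab)=w\,(\psi_s\,ds-\psi_t\,dt).$$

This form is closed, so

$$2w\psi_{st}+w_t\psi_s+w_s\psi_t=0.$$

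By Step 4 and compactness, there is $\varepsilon>0$ such that $\psi=0$ for $t-s\le2\varepsilon$. For $t-s\ge\varepsilon$, the equation gives $|\psi_{st}|\le C(|\psi_s|+|\psi_t|)$.

Let $\Psi(u)$ be the maximum of $|\psi_s|+|\psi_t|$ on $t-s=u$. Integrating $\psi_{st}$ in each variable from the line $t-s=\varepsilon$ gives $\Psi(u)\le2C\int_\varepsilon^u\Psi$. By Gronwall's inequality, $\Psi=0$. Thus $\psi=0$ and $F$ is symmetric. Q.E.D.

### Proof of Theorem 4

*Step 1: construction.* Apply Lemma 2 to $\kappa(|x-y|)$. Choose $R$ so that the ball $B(0,R)$ contains every closed unit ball centered in a cell. For $z\in\mathbb R^d$, use the cells $z+hU_i$, with $\alpha$ and $\beta$ as in (4).

Fix an integer $J\ge1$, and put $\tau=\lceil2J\sqrt k/\gamma\rceil$ and $q=\tau L$. We shall define a correction $D_{J,z}$ to $\delta_n$. It is set to zero unless $k\ge1$, $\tau\ge2$, $\gamma\tau\ge2L$ and $q\le n/2$. For fixed $J$ these conditions hold for large $n$.

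Take $q$ *slots*, of which $\tau|v_i|$ belong to cell $i$ and initially carry the label $\sigma_i$. Reverse $|v_i|$ labels in each cell, one at a time. Repeat this sequence with all labels negated. There are $2L$ steps in all. Suppose that a step gives a slot in cell $i$ the new label $y$. By (3), any points that fill the other $q-1$ slots create on that cell a potential of sign $y$ and modulus at least $2J\sqrt k$.

A *background* $\omega$ is a collection of $n+1-q$ labelled points. Let $N_i$ be the number of them in cell $i$. Call $\omega$ *quiet* if every $N_i\ge k/J$, and if its label sum over every ball contained in $B(z,Rh)$ has modulus at most $J\sqrt k$. The potential of one point is an average of indicators of balls, so a quiet background creates a potential of modulus at most $J\sqrt k$ on the cells. Put

$$W(\omega)=k\prod_i(N_i/2)^{-\tau|v_i|}$$

if $\omega$ is quiet, and $W(\omega)=0$ otherwise.

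For a step in cell $i$ with new label $y$, define

$$D(x,Z)=-y\,\mathbf 1\{x\in z+hU_i\}\sum W(\omega).$$

The sum is over all ways of filling the other slots with distinct training points that have the prescribed cells and labels, and $\omega$ consists of the remaining training points. Wherever $D\ne0$ we have $\delta_n=y$, so $D$ has the opposite sign to $\delta_n$.

All fillings leave the same counts $N_j$. If one of them leaves a quiet background, then at most $N_j/2+J\sqrt k+q$ training points have cell $j$ and a given label. Hence

$$|D|\le\frac{2k}{N_i}\Big(1+\frac{2J(J\sqrt k+q)}k\Big)^q\le C_J.$$

The constant $C_J$ is independent of $n$ and $z$, because $N_i\ge k/J$ and $q=O(\sqrt k)$.

Let $D_{J,z}$ be the sum of the $2L$ functions $D$, divided by $2LC_J$. There are $n!/(n+1-q)!$ ordered choices of training indices for the slots. Independence and telescoping, as in (5), give

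$$E[YD_{J,z}]=\frac{n!}{(n+1-q)!}\,\frac{E[W]}{2LC_J}\,(\alpha-\beta)(\alpha^{\tau-1}-\beta^{\tau-1})\ge0.\tag{11}$$

Now $|D_{J,z}|\le1$, and $D_{J,z}$ vanishes unless $|x-z|\le Rh$. Therefore

$$\delta_n'=\delta_n+\sum_{J\ge1}\frac{2^{-J}}{\operatorname{vol}B(0,Rh)}\int D_{J,z}\,dz\tag{12}$$

takes values in $[-1,1]$. By (11), it is as good as $\delta_n$.

*Step 2: the locations that contribute.* Fix a parent distribution as in the theorem. Constants below may depend on it, but not on $n$ or $z$. Shrink the given ball slightly, keeping both signs of $m$. Let $S_n$ be the set of $z$ in the smaller ball with

$$Ck^{-1/2}\le m(z)\le2Ck^{-1/2}.$$

Since $h=O(k^{-1/2})$, we can fix $C$ so large that $|m-m(z)|\le m(z)/(4L)$ on $B(z,Rh)$ for all $z\in S_n$ and large $n$.

Consider parallel segments joining a small ball where $m<0$ to one where $m$ exceeds a positive constant. By the Lipschitz condition, each meets $S_n$ in a set of length at least a constant times $k^{-1/2}$. Thus

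$$\operatorname{vol}S_n\ge c\,k^{-1/2}.\tag{13}$$

For $z\in S_n$, let $\mu_i$ be the mass of cell $i$ and $m_i$ the mean of $m$ on it. Then $n\mu_i$ has exact order $k$, and $p_i^y=\mu_i(1+ym_i)/2$. Put

$$\ell=\log(\alpha/\beta)=2\sum_iv_i\operatorname{artanh}m_i.$$

Since $|\sum v_i|\ge1$, we have $|\ell|\ge m(z)\ge Ck^{-1/2}$ for large $n$.

*Step 3: the background is usually quiet.* We use the following Vapnik–Chervonenkis bound.$^{(12)}$ For $N$ points of $\mathbb R^d$ carrying independent fair signs, the expected maximum over all balls of the modulus of the sum of signs is at most $C_d\sqrt N$.

The expected number of background points in $B(z,Rh)$ is $O(k)$. By symmetrization, the largest deviation of a label sum from its mean, over the balls in $B(z,Rh)$, has expectation $O(\sqrt k)$. The means are also $O(\sqrt k)$, because $|m|=O(k^{-1/2})$ there. These constants do not depend on $J$.

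By the Markov and Chebyshev inequalities, we can now fix $J$ such that the following holds for large $n$ and all $z\in S_n$. With probability at least $1/2$, the background is quiet and $N_i\le n\mu_i+J\sqrt k$ for all $i$. Since $\tau=O(\sqrt k)$, it follows that

$$E[W]\ge c\,k\prod_i(n\mu_i/2)^{-\tau|v_i|}.\tag{14}$$

*Step 4: the gain.* We have

$$(\alpha-\beta)(\alpha^{\tau-1}-\beta^{\tau-1})=4(\alpha\beta)^{\tau/2}\sinh\frac\ell2\,\sinh\frac{(\tau-1)\ell}2\ge(\alpha\beta)^{\tau/2}(\tau-1)\ell^2.$$

Since $\tau m_i^2\to0$, the last expression is at least $c\,k^{-1/2}\prod_i(\mu_i/2)^{\tau|v_i|}$. Also $q^2=o(n)$, so $n!/(n+1-q)!\ge n^{q-1}/2$ for large $n$. Substituting these bounds and (14) into (11) gives

$$E[YD_{J,z}]\ge c\,\frac kn\,k^{-1/2}=c\,h^dk^{-1/2}\qquad(z\in S_n).$$

All other terms of (12) make nonnegative contributions. With (13), this yields $P_e[\delta_n]-P_e[\delta_n']\ge c/k$ for large $n$. Q.E.D.
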